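# DEPENDENCE ON THE EXPONENT IN CONVEX DUALITY UNDER QUASI-RELATIVE INTERIOR CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We pose one convex program with constraint $Ax\le b$ in a range of spaces $L^p$, on which the operator and the objective are continuous, and ask how its optimal values depend on $p$. The classical interior-point condition is shown to be open in $p$ and to make the value locally constant. Under the quasi-relative interior condition of Boţ, Csetnek, and Wanka, every real, nonincreasing, left-continuous function of $p$ occurs as the value. However, the values at exponents for which strong duality and primal attainment both hold always form a Lebesgue null set. We also determine all pairs of primal and dual value functions of sparse linear programs in $l^p$ with summable data and a summable strictly feasible point. For finite-range programs on $\mathbb Z^d$, the only restrictions are monotonicity and weak duality up to the Sobolev conjugate exponent.

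**Key words.** convex programming, Lagrange duality, quasi-relative interior, Lavrentiev phenomenon, nonlinear commutator

**AMS subject classifications.** 90C25, 90C46, 46B70

## 1. Introduction

The positive cones of $l^p$ and of infinite-dimensional $L^p$ spaces, $1\le p<\infty$, have no interior points. Their quasi-relative interiors, introduced by Borwein and Lewis [2], consist of the strictly positive functions. With these cones in mind, Boţ, Csetnek, and Wanka [4] proved duality theorems which combine a Slater condition in the quasi-relative interior with a hypothesis involving the optimal value. Each theorem comes with a corollary for the case when the primal problem has a solution.

Strict positivity does not refer to $p$, but duality does. In the example of Gowda and Teboulle [7], which appears as Example 3.1 in [4], the duality gap in $l^2$ is infinite. If the same formulas are read in $l^1$, the constant sequence $1$ solves the dual problem and the gap disappears. We therefore ask: *how can the optimal values of a fixed program vary with $p$, and what do the regularity conditions impose on this variation?*

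For programs with affine constraints and a continuous convex objective, in the setting of section 2, the answer separates three conditions.

- The classical core condition is open in $p$ and makes the value locally constant (Theorem 3.1).
- The values at exponents satisfying [4, Corollary 4.7], which assumes a primal solution, form a null set (Theorem 3.3). This set can have Hausdorff dimension arbitrarily close to one (Example 4.6).
- The hypotheses of [4, Theorem 4.6] can hold for every $p$, with any prescribed real, nonincreasing, left-continuous value function (Corollary 4.4).

The last statement comes from a complete description of the value functions of strictly feasible sparse linear programs (Theorem 4.1). This description also shows that a finite-range program on $\mathbb Z^d$ has at most $d$ different gap-free values, and that $d$ can occur.

Earlier comparisons of the conditions in [4] with the classical ones concern a fixed space; see Boţ and Csetnek [3]. Basu, Martin, and Ryan [1] studied how semi-infinite linear duality depends on the constraint space. Dependence of an infimum on an exponent is a form of the Lavrentiev phenomenon (see Zhikov [16]), and Foss [6] gave variational problems in which this dependence is continuous. We know of no earlier result which characterizes the primal and dual values together, or which limits the set of values attained on both sides.

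Several of our tools are borrowed. Theorem 3.1 is a counterpart, for inequality constraints, of Shneiberg's stability theorem [14] and Meyers' higher integrability theorem [10]. The use of nonlinear commutators goes back to Rochberg and Weiss [12], Jawerth, Rochberg, and Weiss [9], and Iwaniec and Sbordone [8]. Our trees are of the kind used by Doyle and Snell [5], and the cutoff argument in section 4 is related to the transversality condition of [13].

Section 2 fixes the setting and proves two auxiliary results. Section 3 establishes the restrictions valid in general $L^p$ spaces. Section 4 treats linear programs in $l^p$.

## 2. Preliminary notions and estimates

Let $T$ and $S$ be $\sigma$-finite measure spaces, let $1<p_0<p_1<\infty$, and put $\Sigma=L^{p_0}+L^{p_1}$. We write $p'$ for the conjugate exponent. Our data are:

- a linear map $A:\Sigma(T)\to\Sigma(S)$ which is bounded from $L^{p_i}(T)$ to $L^{p_i}(S)$ for $i=0,1$;
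- a function $b\in L^{p_0}(S)\cap L^{p_1}(S)$;
- a continuous convex function $f:\Sigma(T)\to\mathbb R$.

By interpolation, $A$ is uniformly bounded on the intermediate spaces. For $p\in(p_0,p_1)$ consider

$$(P_p)\quad \inf\{f(x):x\in L^p(T),\ Ax\le b\}$$

and its Lagrange dual

$$(D_p)\quad \sup_{y\in L^{p'}_+(S)}\ \inf_{x\in L^p(T)}\,[f(x)+\langle y,Ax-b\rangle].$$

Their values are denoted by $v(P_p)$ and $v(D_p)$. *Strong duality* means that these coincide and that $(D_p)$ has a solution. The classical sufficient condition [15, Theorem 2.7.1] is

$$(C_p)\quad 0\in\operatorname{core}\big(A(L^p)+L^p_+-b\big).$$

When $v(P_p)$ is finite, put
$$\mathcal E_p=\{(f(x)+t-v(P_p),\,Ax-b+u):x\in L^p,\ t\ge0,\ u\in L^p_+\}.$$
The hypotheses of [4, Theorem 4.6] become

$(Q_p)$ $\quad v(P_p)\in\mathbb R$, some $\bar x\in L^p$ satisfies $A\bar x<b$ a.e., and $(0,0)\notin\operatorname{qri}\operatorname{co}(\mathcal E_p\cup\{(0,0)\})$.

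Here $\operatorname{qri}M$ is the set of $x\in M$ for which $\operatorname{cl}\operatorname{cone}(M-x)$ is a linear subspace. We write $(Q_p^+)$ if, in addition, $(P_p)$ has a solution. These are the hypotheses of [4, Corollary 4.7].

By [4, Theorem 4.6], $(Q_p)$ implies strong duality. Conversely, if the first two parts of $(Q_p)$ and strong duality hold, then so does the third part (cf. [3, Propositions 9 and 11]). Indeed, for a dual solution $y$, the functional $(1,y)$ is nonnegative and not identically zero on $\mathcal E_p$. Also, when $\bar x$ exists, the set in $(C_p)$ generates a dense cone [4, Lemma 4.1]. Replacing the core by the strong quasi-relative interior then gives the same condition.

**Lemma 2.1.** *Condition $(C_p)$ holds if and only if there are $\kappa,R>0$ such that*
$$\kappa\|y\|_{p'}\le R\|A^*y\|_{p'}+\langle b,y\rangle\quad\forall y\in L^{p'}_+.\tag{1}$$

*Proof.* Let $M_R=\{Ax+u-b:\|x\|_p\le R,\ u\in L^p_+\}$. By the Robinson–Ursescu theorem, $(C_p)$ holds if and only if $0\in\operatorname{int}M_R$ for some $R$. Since $M_R$ is the projection of a closed convex set whose other projection is bounded, it has the same interior as its closure (see [11] for both facts). By separation, (1) says that $\operatorname{cl}M_R$ contains the ball of radius $\kappa$. □

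For $k\in\mathbb Z$ let $\tau_k(t)=\max\{-2^k,\min\{t,2^k\}\}$. If $s_0\le s\le s_1$, then
$$\|u-\tau_k(u)\|_{s_0}^{s_0}\le2^{-k(s-s_0)}\|u\|_s^s,\qquad \|\tau_k(u)\|_{s_1}^{s_1}\le2^{k(s_1-s)}\|u\|_s^s.\tag{2}$$
Given $x\in\Sigma(T)$, let $z$ be the function on the disjoint union $T\sqcup S$ which equals $|x|$ on $T$ and $|Ax|$ on $S$. Put
$$\Delta_k=A\tau_k(x)-\tau_k(Ax),\qquad N_k=\int\min\{(2^{-k}z)^{p_0},(2^{-k}z)^{p_1}\}.$$
The next estimate is of the type considered in [9]. We need it for arbitrary sets of truncation levels.

**Lemma 2.2.** *Let $\lambda_k>0$ satisfy $\lambda_{k+1}\ge\frac32\lambda_k$ for $k\in\mathbb Z$. For $K\subseteq\mathbb Z$ and $r\in(p_0,p_1)$,*
$$\Big\|\sum_{k\in K}\lambda_k2^{-k}|\Delta_k|\Big\|_r^r\le C\sum_{k\in K}\lambda_k^rN_k.$$
*The constant is independent of $x$, $K$, and $(\lambda_k)$, and is locally uniform in $r$.*

*Proof.* We have $\|\tau_k(z)\|_{p_1}^{p_1}\le2^{kp_1}N_k$ and $\|z-\tau_k(z)\|_{p_0}^{p_0}\le2^{kp_0}N_k$. Since also $\Delta_k=(Ax-\tau_k(Ax))-A(x-\tau_k(x))$, the functions $h_k=2^{-k}|\Delta_k|$ satisfy
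$$\int(h_k^{p_0}+h_k^{p_1})\le CN_k.$$
Define $H$ by $H^r=\sum_{k\in K}\lambda_k^r(h_k^{p_0}+h_k^{p_1})$. Where $0<H<\infty$,
$$\lambda_kh_k\le H\,(H/\lambda_k)^{r/p_i-1}\quad(k\in K,\ i=0,1).$$
Use $i=0$ when $\lambda_k>H$ and $i=1$ otherwise. Summing two geometric series gives $\sum_{k\in K}\lambda_kh_k\le CH$, and integration completes the proof. □

## 3. Convex programs in $L^p$

We begin with the classical condition.

**Theorem 3.1.** *Suppose that $(C_{\bar p})$ holds for some $\bar p\in(p_0,p_1)$. Then $(C_p)$ holds on a neighborhood of $\bar p$. On this neighborhood, neither the set where the objective of $(D_p)$ is finite nor its values on that set depend on $p$. In particular, $v(P_p)=v(D_p)$ is constant there.*

*Proof.* Put $B=A^*$, $q=\bar p'$, $q_0=p_1'$, and $q_1=p_0'$. Let $\kappa,R$ be as in (1) for $\bar p$. We take $\varepsilon\in(0,1/4]$ sufficiently small and consider exponents $s,\tilde s\in[q(1-\varepsilon),q(1+\varepsilon)]$. The constants $c,C$ below do not depend on $\varepsilon$.

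*Step 1: a nonlinear form of* (1). Let $w_0=1$ and $2^{-\varepsilon}\le w_{k+1}/w_k\le2^\varepsilon$ for $k\in\mathbb Z$. Let $\varphi$ be the continuous odd function with slope $w_k$ on $(2^{k-1},2^k)$. On this interval $\varphi$ is comparable to $\lambda_k=2^kw_k$, with absolute constants. With $m_k=w_k-w_{k+1}$ we have $|m_k|\le\varepsilon w_k$ and
$$\varphi(t)=t+\sum_{k<0}m_k\tau_k(t)+\sum_{k\ge0}m_k(\tau_k(t)-t).$$
By (2), this series converges in $L^{q_0}+L^{q_1}$ when applied to a function in $L^s$. Thus, for $y\in L^s_+$,
$$B\varphi(y)-\varphi(By)=\sum_km_k\big(B\tau_k(y)-\tau_k(By)\big).$$
For small $\varepsilon$, summation of geometric series gives
$$\sum_k\lambda_k^q\min\{(2^{-k}t)^{q_0},(2^{-k}t)^{q_1}\}\le C\varphi(t)^q\quad(t\ge0).$$
Lemma 2.2, applied to $B$, therefore yields
$$\|B\varphi(y)-\varphi(By)\|_q\le C\varepsilon\big(\|\varphi(y)\|_q+\|\varphi(By)\|_q\big).$$
If the norms on the right are finite, we apply (1) to $\varphi(y)$ and absorb the error. This gives
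$$\tfrac\kappa2\|\varphi(y)\|_q\le2R\|\varphi(By)\|_q+\langle b,\varphi(y)\rangle.\tag{3}$$

*Step 2: openness.* Take $w_k=2^{k(s/q-1)}$, so that $\varphi(t)$ is comparable to $t^{s/q}$ for $t\ge0$. Fix $\gamma\in(0,1/2)$ with $q/(1\pm\gamma)\in(q_0,q_1)$. For $\varepsilon\le\gamma$ we have $|w_k-1|\le(\varepsilon/\gamma)2^{\gamma|k|}$, and hence
$$|\varphi(t)-t|\le C\varepsilon(t^{1-\gamma}+t^{1+\gamma}).$$
If $y\ge0$ and $\|y\|_s=1$, Hölder's inequality gives $|\langle b,\varphi(y)-y\rangle|\le C\varepsilon$. Moreover, $\|By\|_s$ is bounded and $s/q\ge1/2$. For small $\varepsilon$, (3) thus implies
$$c\le C\|By\|_s^{1/2}+\langle b,y\rangle\le\frac c2+\frac{C^2}{2c}\|By\|_s+\langle b,y\rangle$$
with $c>0$. By homogeneity and Lemma 2.1, $(C_{s'})$ holds.

*Step 3: if $y\in L^s_+$ and $By\in L^{\tilde s}$, then $y\in L^{\tilde s}$.* For $n\ge1$ let $\varphi_n$ correspond to
$$w_k=\min\{2^{k(\tilde s/q-1)},\,n2^{k(s/q-1)}\}.$$
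Since $|\varphi_n(t)|\le Cn|t|^{s/q}$, inequality (3) applies. Its right-hand side is at most
$$C\|By\|_{\tilde s}^{\tilde s/q}+C\langle|b|,y^{\tilde s/q}\rangle,$$
which is finite because $sq/\tilde s\in[q_0,q_1]$. On $[0,\infty)$, the functions $\varphi_n$ increase to a function comparable to $t^{\tilde s/q}$. The claim follows by monotone convergence.

*Step 4: the dual problems.* Let $p=s'$ and suppose that the objective of $(D_p)$ is finite at $y$. Since $f$ is bounded above on a ball of $\Sigma(T)$, the functional $\langle By,\cdot\rangle$ on $L^p$ is continuous for the norm of $\Sigma(T)$. Hence $By\in L^{q_0}\cap L^{q_1}$, and Step 3 gives $y\in L^{\tilde s}$ for every $\tilde s$ under consideration. Each intermediate Lebesgue space is dense in $\Sigma(T)$. In all these dual problems the objective at $y$ is therefore
$$\inf_{x\in\Sigma(T)}[f(x)+\langle By,x\rangle]-\langle b,y\rangle.\qquad\square$$

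We now drop all regularity assumptions. A feasible point in $L^p$ need not be a limit of feasible points in $L^r$. Nevertheless, it can be moved to $L^r$ with an error of smaller order than $|r-p|$.

**Lemma 3.2.** *Let $x$ be feasible for $(P_p)$. For $r\ne p$ close to $p$ there are $x_r\in L^r(T)$ such that, as $r\to p$,*
$$\|(Ax_r-b)_+\|_r=o(|r-p|),\qquad f(x_r)-f(x)=o(|r-p|).$$

*Proof.* Put $L=\lfloor1/|r-p|\rfloor$ and
$$\varphi=\frac1L\sum_{k=L+1}^{2L}(\tau_k-\tau_{-k}),\qquad x_r=\varphi(x).$$
The function $x_r$ is bounded and vanishes outside a set of finite measure. Since $\varphi$ is nondecreasing, $\varphi(Ax)\le\varphi(b)$. Consequently,
$$(Ax_r-b)_+\le|A\varphi(x)-\varphi(Ax)|+|\varphi(b)-b|.$$
Apply Lemma 2.2 with $\lambda_k=2^k$ and $K=\{k:L<|k|\le2L\}$. On $K$ we have $2^{kr}\le4\cdot2^{kp}$, so
$$\|A\varphi(x)-\varphi(Ax)\|_r\le\frac CL\Big(\sum_{|k|>L}2^{kp}N_k\Big)^{1/r}.$$
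This is $o(1/L)$, because $\sum_{k\in\mathbb Z}2^{kp}N_k\le C\|z\|_p^p<\infty$.

Further, $|t-\varphi(t)|\le|t-\tau_L(t)|+|\tau_{-L}(t)|$. By (2), both $\|b-\varphi(b)\|_r$ and $\|x-x_r\|_\Sigma$ decay exponentially in $L$. Since $f$ is Lipschitz near $x$, the assertions follow. □

This leads to a theorem of Sard type.

**Theorem 3.3.** *Let $Z$ be the set of $p\in(p_0,p_1)$ for which $(P_p)$ has a solution and strong duality holds. Then $\{v(P_p):p\in Z\}$ has Lebesgue measure zero.*

*Proof.* Write $v(p)=v(P_p)$. For $M\in\mathbb N$, let $Z_M$ consist of the $p\in Z$ which admit a dual solution of $L^{p'}$-norm at most $M$. It suffices to show that $v(Z_M)$ is null.

Let $p\in Z_M$ and apply Lemma 3.2 to a solution of $(P_p)$. For $r\in Z_M$ tending to $p$, strong duality at $r$ gives
$$v(r)\le f(x_r)+M\|(Ax_r-b)_+\|_r\le v(p)+o(|r-p|).$$
Fix $\varepsilon>0$. It follows that the sets
$$Z_{M,n}=\{p\in Z_M:\ v(r)\le v(p)+\varepsilon|r-p|\ \text{ for all }r\in Z_M\text{ with }|r-p|\le1/n\}$$
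increase to $Z_M$. If $p,r\in Z_{M,n}$ and $|r-p|\le1/n$, the inequality applies in both directions, so $|v(r)-v(p)|\le\varepsilon|r-p|$. Partitioning $(p_0,p_1)$ into intervals of length at most $1/n$, we see that $v(Z_{M,n})$ has outer measure at most $\varepsilon(p_1-p_0)$. Lebesgue outer measure is continuous along increasing unions. The same bound thus holds for $v(Z_M)$, and $\varepsilon$ was arbitrary. □

**Corollary 3.4.** *If $(Q_p^+)$ holds throughout an interval on which $v(P_p)$ is continuous, then $v(P_p)$ is constant on that interval.*

*Proof.* The range is an interval of measure zero. □

## 4. Linear programs in $l^p$

Let $I,J$ be countable sets. A *sparse program* consists of $b\in l^1(I)$, $c\in l^1(J)$, and a matrix $A=(a_{ij})$ with bounded entries and a bounded number of nonzero entries in each row and column. For $p\in[1,\infty)$ its primal and dual problems are
$$(P_p)\quad\inf\{\langle c,x\rangle:x\in l^p,\ Ax\le b\},$$
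$$(D_p)\quad\sup\{-\langle b,y\rangle:y\in l^{p'}_+,\ A^*y=-c\}.$$
The results of section 3 apply with any $p_0,p_1$. We call the program *strictly feasible* if some $\bar x\in l^1$ satisfies every constraint strictly. Then $b-A\bar x\in\operatorname{qri}l^p_+$ for all $p$.

For an integer $d\ge1$, the program is *$d$-dimensional* if there is a map $\pi:I\sqcup J\to\mathbb Z^d$ with fibers of bounded size such that
$$\sup\{|\pi(i)-\pi(j)|:a_{ij}\ne0\}<\infty.$$
For instance, band matrices give one-dimensional programs. Every sparse program is called $\infty$-dimensional, and $1/\infty=0$.

**Theorem 4.1.** *Let $d\in\{1,2,\dots\}\cup\{\infty\}$ and $\alpha,\beta:[1,\infty)\to[-\infty,\infty)$. The following are equivalent:*

(i) *some strictly feasible $d$-dimensional sparse program has $v(P_p)=\alpha(p)$ and $v(D_p)=\beta(p)$ for all $p$;*

(ii) *$\alpha$ and $\beta$ are nonincreasing, and*
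$$\beta(r)\le\alpha(p)\quad\text{whenever}\quad\frac1r-\frac1p\le\frac1d.\tag{4}$$

*If* (ii) *holds, $d\ge2$, and $\beta$ is left-continuous, the program can be chosen so that $(D_p)$ has a solution whenever $\beta(p)$ is finite.*

The proof needs two lemmas. We put $\delta=1/d$ and write $\|\cdot\|_{[\theta]}$ for the norm of $l^{1/\theta}$, $0\le\theta\le1$.

For $d\ge2$ we use a rooted tree divided into blocks $k=0,1,\dots$. If $d=\infty$, it is the binary tree, block $k$ is generation $k$, and we put $\Lambda=2$, $\ell=1$. If $d<\infty$, we put $\Lambda=2^d$ and fix an integer $\ell\ge1$. Block $k$ then consists of the pairs
$$(h,z),\qquad h\in\mathbb N,\quad\ell2^k\le h<\ell2^{k+1},\quad z\in\{0,\dots,2^k-1\}^{d-1}.$$
The root is $(\ell,0)$. The parent of any other vertex $(h,z)$ is $(h-1,z)$ if $h>\ell2^k$, and $(h-1,\lfloor z/2\rfloor)$ if $h=\ell2^k$.

In both cases block $k$ has $\ell\Lambda^k$ vertices, and each of its generations has $\Lambda^{k(1-\delta)}$ vertices. A *flow* is a nonnegative function whose value at each vertex is the sum of its values at the children. The uniform unit flow $\psi$ equals $\Lambda^{-k(1-\delta)}$ on block $k$.

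**Lemma 4.2.** *Let $d\ge2$. Let $U$ be an initial and $V$ a final segment of $(0,1]$, possibly empty, with $\theta'>\theta+\delta$ for all $\theta\in U$, $\theta'\in V$. There is a sequence $g$ with $g(0)=0$ and $|g(k+1)-g(k)|\le4$ such that the function $\omega$, equal to $\Lambda^{-g(k)}$ on block $k$, satisfies for $\theta\in(0,1]$*
$$\|\omega\|_{[\theta]}<\infty\iff\theta\in U,\qquad\|\psi/\omega\|_{[1-\theta]}<\infty\iff\theta\in V.$$

*Proof.* Put $\sigma_0=\sup U$ and $\sigma_1=\inf V$, with $\sigma_0=-1$ if $U=\emptyset$ and $\sigma_1=2$ if $V=\emptyset$. Let $\epsilon_0=1$ if $\sigma_0\in U$ and $\epsilon_0=-1$ otherwise. Define $\epsilon_1$ likewise from $\sigma_1$ and $V$. Set
$$g_0(k)=\sigma_0k+\epsilon_0\sqrt k,\qquad g_1(k)=(\sigma_1-\delta)k-\epsilon_1\sqrt k.$$
We have $\sigma_0\le\sigma_1-\delta$, and equality excludes $\epsilon_0=\epsilon_1=1$. Thus $g_0\le g_1$ eventually. Both sequences have increments of modulus at most $3$. We can therefore choose $g$, with $g(0)=0$ and increments of modulus at most $4$, which eventually lies between them and meets each infinitely often.

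On block $k$, the two norms are constant multiples of $\Lambda^{k\theta-g(k)}$ and $\Lambda^{g(k)-k(\theta-\delta)}$. The first exponent is eventually at most $-\sqrt k$ if $\theta\in U$, and it is unbounded above otherwise. The same holds for the second exponent and $V$. □

For $d=1$ we use finite paths instead of trees.

**Lemma 4.3.** *Let $E$ be $(0,1]$ or $[0,1)$, and let $F:E\to[-\infty,\infty]$ be nondecreasing. There are numbers $s_j\in[-j,j]$, integers $n_j\ge j$, and finite positive sequences $e_j$ with the following properties. The sequence $e_j$ starts at $2^{-n_j}$, has consecutive ratios in $[1,2]$, and has length less than $n_{j+1}-n_j$. For $\eta\in E$ and $t\in\mathbb R$, the sequence*
$$\big((s_j-t)_+\|e_j\|_{[\eta]}\big)_{j\ge1}$$
*is summable if $t>F(\eta)$ and unbounded if $t<F(\eta)$.*

*Proof.* Take a countable dense subset of $E$ containing the discontinuities of $F$ and the endpoint belonging to $E$. Let $(\sigma_j)$ list each of its elements infinitely often, and let $s_j$ be $F(\sigma_j)$ truncated to $[-j,j]$. Choose positive integers $L_j$ with
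$$j^2L_j^{\sigma_i-\sigma_j}\le2^{-j}\quad\text{whenever }i<j\text{ and }\sigma_i<\sigma_j.$$
Put $h_j=jL_j^{-\sigma_j}$. Inductively choose $n_j\ge j$ so large that $2^{-n_j}<h_j$ and the length condition for $e_{j-1}$ holds. Let $e_j$ start at $2^{-n_j}$, double while staying below $h_j$, and end with $L_j$ entries equal to $h_j$. Then
$$jL_j^{\eta-\sigma_j}\le\|e_j\|_{[\eta]}\le3jL_j^{\eta-\sigma_j}.$$

If $t<F(\eta)$, some $\sigma_i\le\eta$ has $F(\sigma_i)>t$. The terms with $\sigma_j=\sigma_i$ then tend to infinity.

If $t>F(\eta)$, some $\sigma_i\ge\eta$ has $F(\sigma_i)<t$. For $j>\max\{i,|t|\}$, the inequality $s_j>t$ forces $\sigma_j>\sigma_i$. The $j$th term is therefore at most $6\cdot2^{-j}$. □

*Proof of Theorem 4.1.* (i) ⇒ (ii). As $p$ grows, the primal feasible set grows and the dual one shrinks. This gives monotonicity, and for $d=\infty$ inequality (4) follows from weak duality.

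Let $d<\infty$. Take $x$ feasible for $(P_p)$ and $y$ feasible for $(D_r)$, with $p,r$ as in (4). For $i\in I\sqcup J$ put $\chi_i=\min\{1,(2-|\pi(i)|/R)_+\}$. Feasibility gives
$$\sum_j\chi_jc_jx_j+\sum_i\chi_ib_iy_i\ge\sum_{i,j}(\chi_i-\chi_j)y_ia_{ij}x_j.$$
The last sum has $O(R^d)$ nonzero terms. For large $R$, each of them has $|\chi_i-\chi_j|\le C/R$ and $|\pi(j)|\ge R/2$. By Hölder's inequality, the modulus of this sum is at most
$$CR^{-1+d(1/r-1/p)_+}\,\|y\|_{r'}\,\|x1_{\{|\pi|\ge R/2\}}\|_p,$$
which tends to zero as $R\to\infty$. Hence $\langle c,x\rangle\ge-\langle b,y\rangle$, proving (4).

(ii) ⇒ (i). We regard $\alpha,\beta$ as nondecreasing functions of $\theta=1/p\in(0,1]$. Our programs will be described by giving each variable and constraint a positive weight $w$. The actual data are then $(w_ia_{ij}/w_j)$, $(w_ib_i)$, and $(c_j/w_j)$. Equivalently, primal points must satisfy $\|wx\|_{[\theta]}<\infty$, and multipliers must satisfy $\|y/w\|_{[1-\theta]}<\infty$.

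*Step 1: the program for $d\ge2$.* Adding to the objective an independent variable with a lower bound shifts both values by any desired constant. We may thus assume that $\beta\le\alpha\le0$. Let $(a_j)$ enumerate the positive rationals and put
$$U_j=\{\theta:\alpha(\theta)<-a_j\},\qquad V_j=\{\theta:\beta(\theta)\ge-a_j\}.$$
By (4), Lemma 4.2 applies to these sets. Let $\Gamma_j$ be a copy of the tree, with $\ell=2^j$ if $d<\infty$, and let $\omega_j$ be the resulting function. The quantity $M_j(\theta)=\|\psi/\omega_j\|_{[1-\theta]}$ is nonincreasing in $\theta$ and finite exactly on $V_j$.

Let $\Theta=\{\theta_1,\theta_2,\dots\}$ consist of the rationals in $(0,1]$ and the minima of those $V_j$ which have one. Choose positive integers $n_j$ with $n_{j+1}-n_j\ge2^j$, with $2^{-n_j}a_j\le2^{-j}$, and with
$$2^{-n_j}a_jM_j(\theta)\le2^{-j}\tag{5}$$
for $\theta\in V_j\cap\{\theta_1,\dots,\theta_j\}$ and for $\theta=\min V_j$, if this exists.

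The variables are $x_n,\xi_n$ for $n\ge1$, and $u_v$ for $v\in\Gamma_j$, $j\ge1$. The program is
$$\begin{aligned}&\text{minimize}\quad-\sum_ja_j\xi_{n_j}\\&\text{subject to}\quad x_1\le1,\quad x_{n+1}\le x_n,\quad\xi_n\le x_n-x_{n+1},\quad u_{v^-}\le u_v.\end{aligned}\tag{6}$$
Here $v^-$ is the parent of $v$, and $u_{v^-}$ means $\xi_{n_j}$ at the root of $\Gamma_j$. The first constraint has weight $1$. Variables and constraints indexed by $n$ have weight $2^n$, and those indexed by $v\in\Gamma_j$ have weight $2^{n_j}\omega_j(v)$. Incident weights have bounded ratios and the data are summable, so the program is sparse.

For strict feasibility take $x_n=4^{-n}$ and $\xi_n=-4^{-n}$. On $\Gamma_j$, let $u$ take values in $(\xi_{n_j},0)$ which increase strictly from generation to generation. Choose them so close to zero that their weighted $l^1$-norm is at most $2^{-j}$.

*Step 2: the dimension.* Let $d<\infty$. Place the objects indexed by $n$ at $(n,0,\dots,0)$, and the first constraint at the origin. Place the objects indexed by a vertex $(h,z)$ in block $k$ of $\Gamma_j$ at
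$$\big(n_j+h-2^j,\ \lfloor2^{-j}h(\mathbf 1+2^{-k}z)\rfloor\big),$$
where $\mathbf 1=(1,\dots,1)$ and rounding is coordinatewise. The root goes to $(n_j,\mathbf 1)$, and parents and children are at uniformly bounded distance. The map is injective on each tree, since $2^{-j-k}h\ge1$.

Fix a first coordinate $m$. For $n_j\le m$, the second coordinates from $\Gamma_j$ lie, before rounding, in $[t_j,2t_j)$, where $t_j=2^{-j}(m-n_j+2^j)\ge1$. Since $n_j-2^j$ is nondecreasing, $t_{j+1}\le t_j/2$. These intervals are disjoint and have length at least one, so at most two trees meet any lattice point. The program is $d$-dimensional.

*Step 3: the primal value.* At a feasible point $x_n$ decreases to zero, so $\sum_n(\xi_n)_+\le1$. Also $u\ge\xi_{n_j}$ on $\Gamma_j$, so $\xi_{n_j}>0$ forces $\theta\in U_j$. The objective is therefore at least
$$-\sup\big(\{0\}\cup\{a_j:\theta\in U_j\}\big)=\alpha(\theta).$$
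Conversely, zero is feasible. If $\theta\in U_j$, the objective value $-a_j$ is obtained by taking $x_n=1$ for $n\le n_j$, $\xi_{n_j}=1$, $u=1$ on $\Gamma_j$, and all other variables zero. Thus the primal value is $\alpha(\theta)$.

*Step 4: the dual value.* Let $\zeta,\rho_n',\rho_n,y_v\ge0$ be the multipliers of the four kinds of constraints in (6), in that order. The dual objective is $-\zeta$. The dual equations say that $y$ is a flow on each $\Gamma_j$ and that, if $\lambda_j$ denotes its value at the root,
$$\rho_n'+\rho_n=\zeta,\qquad\rho_{n_j}+\lambda_j=a_j,\qquad\rho_n=0\ \text{ for }n\notin\{n_1,n_2,\dots\}.$$
Averaging a flow over generations gives $\lambda_j\psi$ and does not increase its weighted norm. Hence $\theta\notin V_j$ forces $\lambda_j=0$ and $\zeta\ge a_j$. The dual value is thus at most $\beta(\theta)$.

Given $\zeta\ge0$, the flows $(a_j-\zeta)_+\psi$ determine a nonnegative solution of the dual equations. Since $\rho_n,\rho_n'\le\zeta$, this solution is dual feasible provided that
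$$\sum_{j:\,a_j>\zeta}2^{-n_j}a_jM_j(\theta)<\infty.\tag{7}$$
Let $\zeta>-\beta(\theta)$ and choose $a_i\in(-\beta(\theta),\zeta)$. Then $\theta\in V_i$, so some $\theta''\in\Theta\cap V_i$ satisfies $\theta''\le\theta$. Every $V_j$ with $a_j>\zeta$ contains $\theta''$. Now (5) at $\theta''$ and the monotonicity of $M_j$ give (7). The dual value is therefore $\beta(\theta)$.

Suppose that $\beta$ is left-continuous in $p$. Then each $V_j$ is relatively closed in $(0,1]$. Take $\zeta=-\beta(\theta)<\infty$. For $a_j>\zeta$, the set $V_j$ contains $\theta$ and either has a minimum or equals $(0,1]$. Apply (5) at the minimum in the first case, and at a fixed rational in $(0,\theta]$ in the second. This bounds all but finitely many terms of (7) by $2^{-j}$, and the others are finite. Hence the dual value is attained.

*Step 5: the case $d=1$.* Here (4) says that $\gamma:=\sup\beta\le\inf\alpha$. We first construct a program with values $(\alpha,\gamma)$. Apply Lemma 4.3 to $F=\alpha$ on $(0,1]$ and minimize $t_1$ subject to
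$$t_1\ge\gamma,\qquad t_{n+1}\le t_n,\qquad s_j-t_{n_j}\le u_{j,1}\le u_{j,2}\le\cdots.$$
The first constraint has weight $1$ and is omitted if $\gamma=-\infty$. The objects indexed by $n$ have weight $2^{-n}$. The $j$th chain has the length of $e_j$, and $u_{j,m}$ and the inequality on its left have weight $e_j(m)$.

Feasibility implies $u_{j,m}\ge s_j-t_1$, so $t_1\ge\alpha(\theta)$ by Lemma 4.3. Conversely, for $t>\alpha(\theta)$ the point $t_n=t$, $u_{j,m}=(s_j-t)_+$ is feasible. Starting from such a point for $\theta=1$, we obtain a strictly feasible one by adding $1/n$ to $t_n$ and sufficiently small, strictly increasing positive numbers along each chain.

The last variable of a chain occurs in only one constraint, so the dual equations make all multipliers on the chain vanish. The multipliers of $t_{n+1}\le t_n$ are then equal, and their weights force them to be zero. The dual value is therefore $\gamma$. If $\gamma=-\infty$, this program has the required values.

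If $\gamma$ is finite, we add an independent program with values $(0,\beta-\gamma)$. Apply Lemma 4.3 to $F(\eta)=\gamma-\beta(1-\eta)\ge0$ on $[0,1)$. Use (6) with $a_j=(s_j)_+$, replacing $\Gamma_j$ by a finite path with weights $1/e_j$. At the last vertex $v$ of each path add the constraint $u_v\le0$, with the weight of $v$.

Strict feasibility follows as in Step 1. All $\xi_{n_j}$ are now nonpositive, so the primal value is $0$. In the dual, the multipliers on the $j$th path have a common value, whose least possible choice for given $\zeta\ge0$ is $(s_j-\zeta)_+$. By Lemma 4.3 the dual value is $-F(1-\theta)=\beta(\theta)-\gamma$.

Both programs are one-dimensional: place the objects indexed by $n$ at $n$, and lay the $j$th path between $n_j$ and $n_{j+1}$. Their direct sum has values $(\alpha,\beta)$. □

**Corollary 4.4.** *For every nonincreasing left-continuous $v:[1,\infty)\to\mathbb R$ there is a sparse program which satisfies $(Q_p)$ and has value $v(p)$ for every $p$.*

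*Proof.* Take $d=\infty$ and $\alpha=\beta=v$ in Theorem 4.1. Strict feasibility and strong duality with a finite value imply $(Q_p)$. □

Consider, for instance, $v(p)=1/p$. Then [4, Theorem 4.6] applies at every exponent. By Theorem 3.1, the classical condition fails for every $p>1$. By Theorem 3.3, the primal problem has no solution for almost every $p$. Both failures are forced by the value function, so they occur in every sparse program with these properties.

**Corollary 4.5.** *Let $d<\infty$. For a strictly feasible $d$-dimensional sparse program, the set $\{p:v(P_p)=v(D_p)\}$ is a union of at most $d$ intervals, possibly degenerate, on each of which the value is constant. Some such program has exactly $d$ different gap-free values.*

*Proof.* By monotonicity and weak duality, the exponents with a given gap-free value form an interval. By (4), points $\theta=1/p$ with different gap-free values are more than $1/d$ apart. At most $d$ such points fit in $(0,1]$.

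For sharpness choose $0<\theta_1<\dots<\theta_d=1$ with consecutive distances greater than $1/d$. Put
$$\alpha(\theta)=\min\{i:\theta\le\theta_i\},\qquad\beta(\theta)=\#\{i:\theta_i\le\theta\}.$$
These functions satisfy (ii), and both equal $i$ at $\theta_i$. □

Our last example shows that the null set in Theorem 3.3 admits no universal bound below one for its Hausdorff dimension.

*Example 4.6.* Let $0<\rho<\lambda<1/2$. Choose $p_0<2$ so close to $2$ that $\rho^{p_0/2}<\lambda$, and put $p_1=p_0'$. Let $K_\rho\subseteq[0,1]$ be the symmetric Cantor set with contraction ratio $\rho$. Let $K\subset(1/p_1,1/p_0)$ be an affine copy of $K_\lambda$. Match the bounded gaps of the two sets in the natural order-preserving way. Denote by $a_j$ the length of the $j$th gap of $K_\rho$, and by $\sigma_j$ the midpoint of the corresponding gap of $K$.

Minimize $-\sum_ja_j\xi_j$ subject to $\xi_j\le1$ and to the constraints $u_{v^-}\le u_v$ on a binary tree attached to each $\xi_j$. Give $\xi_j$ and its upper bound the weight $\sqrt{a_j}$, and give generation $k$ of its tree the weight $\sqrt{a_j}\,2^{-\sigma_jk}$. The matrix is sparse. Since $\sum_ja_j^{p_0/2}<\infty$, we have $b,c\in l^{p_0}$, so the setting of section 2 applies. A strictly feasible point is obtained from small negative values as before.

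Let $\theta=1/p\in K$. If $\sigma_j>\theta$, set $\xi_j$ and its tree variables equal to $1$, and put the multiplier $a_j$ on $\xi_j\le1$. If $\sigma_j<\theta$, set these variables equal to $0$ and use the flow $a_j\psi$ on the tree. All other multipliers are zero.

Summing geometric series, we find that the $p$th power of the primal norm and the $p'$th power of the dual norm are at most
$$C\sum_j\frac{a_j^{p_0/2}}{|\sigma_j-\theta|}\le C\sum_{n\ge0}(n+1)\rho^{np_0/2}\lambda^{-n}<\infty.$$
Here we used that the $2^n$ midpoints of generation $n$ are at distance at least a fixed multiple of $\lambda^n$ from each other and from $K$.

Both points are thus feasible, and both objectives equal $-\sum_{\sigma_j>\theta}a_j$. Hence $(Q_p^+)$ holds. As $\theta$ runs through $K$, the value runs through $K_\rho-1$. This set has Hausdorff dimension $\log2/\log(1/\rho)$, which tends to one as $\rho\to1/2$.
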